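# On-Line Gaussian Density Estimation When the Variance Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Dasgupta and Hsu, in which a deterministic learner predicts each bounded instance with a single Gaussian, after one hallucinated trial. Suppose that the least eigenvalue of the sample covariance stays above a small multiple of $t^{-\alpha}$, where $0<\alpha<1$. Follow-the-leader then has worst-case regret $\Theta(T^\alpha)$. We prove that the minimax regret is $\Theta((\ln T)^{1/(1-\alpha)})$, and that one simple strategy attains it for every $\alpha$. We also determine how persistent large regret can be on a single bounded sequence, with no assumption on the variance. In dimension $d$, follow-the-leader can be held at regret $(0.1619\ldots-o(1))\,d^2T/\ln^2T$ or more for all large $T$, and this constant is sharp. The best strategy has polynomial regret in only $\log^*T+O(1)$ windows of time, which is optimal up to the additive constant.

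## 1 Introduction

In on-line Gaussian density estimation, a learner commits to a mean and a covariance, is shown a point of $\mathbb R^d$, and pays the negative log-likelihood of that point. Its *regret* after $T$ trials is its total loss minus that of the best single Gaussian in hindsight. Dasgupta and Hsu (2007) made the game well posed by bounding the instances and adding a hallucinated zeroth trial. They analyzed *follow-the-leader* (FTL), which predicts with the current sample mean and covariance.

Their analysis exposes two regimes. If the sample variance stays away from zero, FTL has logarithmic regret. If it tends to zero, the regret can be polynomial. It is $o(T)$ on each sequence, but it can exceed any given sublinear function infinitely often. We ask how much of the second regime is inherent in the game, and how far these lower bounds can be pushed.

Throughout, instances are bounded, and strategies are deterministic and predict with one Gaussian. We obtain the following results.

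- Suppose the least eigenvalue of the sample covariance at time $t$ is at least $b(t+1)^{-\alpha}$, where $0<\alpha<1$ and $b$ is sufficiently small. For large $T$, the worst-case regret of FTL is $\Theta(dT^\alpha/b)$, whereas the minimax regret is
$$\Theta\Big(d\,\big(\tfrac{\ln T}{b}\big)^{1/(1-\alpha)}\Big).$$
Thus every power of $\ln T$ above the first occurs as a minimax rate (Theorem 3).
- On every sequence, FTL satisfies
$$\liminf_{T\to\infty}\ \frac{\text{Regret after $T$ trials}}{T/\ln^2T}\ \le\ \frac{\kappa^2d^2}{4},\qquad \kappa=\max_{w>0}\frac{\ln(1+w^2)}{w}=0.8047\ldots,$$
and equality holds for some sequence (Theorem 4). So lower bounds for FTL that grow faster than $T/\ln^2T$ cannot hold at all large times.
- Fix $0<\varepsilon<1$, and cover the times $t\le T$ at which the regret is at least $t^\varepsilon$ by windows $[u,u^{2/\varepsilon}]$. Every strategy needs $\log^*T-O(1)$ windows on some sequence. One strategy needs at most $\log^*T+O(1)$ on each sequence, where the constant depends on the sequence (Theorems 5 and 6).

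The same strategy gives the upper bounds in the first and third results. It follows the leader, except that it gives half weight to the data that precede the last substantial change in the covariance. A vanishing variance must keep changing, and each change earns this strategy a rebate against the best fixed Gaussian. To outweigh a rebate, Nature must hold the variance nearly steady for an exponentially long time. Our lower bounds show that doing so defeats every strategy.

### 1.1 Related Work

For a known covariance the regret is logarithmic (Azoury and Warmuth, 2001), and Takimoto and Warmuth (2000) found the minimax strategy. For a vanishing unknown covariance, the only earlier bounds we know in this game are those of Dasgupta and Hsu (2007) for FTL. Lemmas 1 and 2 below adapt their per-trial identity and their trace potential.

Grünwald and de Rooij (2005) studied i.i.d. data from outside a one-parameter exponential family. They showed that the redundancy of FTL is asymptotically $\frac12\ln T$ times a ratio of variances. Grünwald and Kotłowski (2010) extended the lower bound to all strategies that predict within the family, for almost every source in a second exponential family. Their result is the closest predecessor of our Lemma 5. It concerns a fixed source, so it yields only logarithmic bounds. We need sources that degenerate as $T$ grows and that obey a variance constraint on every sample path. Predicting outside the family can help (Kotłowski and Grünwald, 2011; Marsden et al., 2021), but the present game forbids it.

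The idea of cancelling a large stability term with negative regret appears in work on bandits and portfolio selection. It is implemented there by increasing learning rates (Agarwal et al., 2017; Luo et al., 2018) or by biasing the losses (Zimmert et al., 2022), and the portfolio algorithms also restart when the leader moves. Our strategy is in the same spirit, since halving old weights raises the step size.

## 2 On-Line Estimation with a Decaying Variance

The protocol is as follows. For trial $t=0,1,2,\ldots$

- The learner selects $\theta_t=(\mu_t,\Sigma_t)$, with $\mu_t\in\mathbb R^d$ and $\Sigma_t\succ0$.
- If $t\ge1$, Nature reveals $x_t\in\mathbb R^d$ with $\|x_t\|\le1$.
- The learner pays $\ell_t(\theta_t)$.

For $t\ge1$ the loss is
$$\ell_t(\mu,\Sigma)=\tfrac12(x_t-\mu)^\top\Sigma^{-1}(x_t-\mu)+\tfrac12\ln|\Sigma|.$$
The hallucinated loss $\ell_0$ is the expectation of the same expression for a random $x_0$ with mean $0$ and covariance $aI$, where $a>0$ is fixed. Regret is invariant under rescaling, so this is the game of Dasgupta and Hsu with $a=\tilde\sigma^2/r^2$.

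Write $L_t=\sum_{i=0}^t\ell_i$ and $L_t^*=\min_\theta L_t(\theta)$. The regret is $R_T=\sum_{t=0}^T\ell_t(\theta_t)-L_T^*$. Note that $R_0\ge0$ for every strategy.

### 2.1 Leaders and Variance Profiles

Consider a weighted loss $G=\sum_iw_i\ell_i$ with $w_0>0$ and all $w_i\ge0$. Let $n$ be its total weight, $m$ its weighted mean, and $S=\sum_iw_i\,\mathbb E(x_i-m)(x_i-m)^\top$ its *scatter*. The expectation concerns only $x_0$. Expanding the quadratic gives
$$G(\theta)=G^*+n\,\mathrm{KL}\big((m,S/n)\,\|\,\theta\big),\qquad G^*=\tfrac n2\big(d+\ln|S/n|\big),\tag{1}$$
where KL is the relative entropy between Gaussians. We call the minimizer $(m,S/n)$ the *leader* of $G$.

For $G=L_t$, denote the mean, scatter and leader by $m_t$, $S_t$ and $\bar\theta_t$. The sample covariance is $C_t=S_t/(t+1)$. With $u_t=\sqrt{t/(t+1)}\,(x_t-m_{t-1})$, we have $\|u_t\|\le2$ and
$$S_t=aI+\sum_{i=1}^tx_ix_i^\top-(t+1)m_tm_t^\top=aI+\sum_{i=1}^tu_iu_i^\top.\tag{2}$$
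The analysis uses three quantities:
$$\lambda_t=\lambda_{\min}(S_t),\qquad Q_t=\operatorname{Tr}C_t^{-1},\qquad z_t=u_t^\top S_{t-1}^{-1}u_t .$$
By (2), $\lambda_t$ is nondecreasing, and
$$a\le\lambda_t\le a+t,\qquad \frac{t+1}{\lambda_t}\le Q_t\le\frac{d(t+1)}{\lambda_t},\qquad Q_{t+1}\le2Q_t.\tag{3}$$

A *profile* is a positive, nondecreasing, unbounded function $g$ on $\{0,1,\ldots\}$ such that $g(t)/(t+1)$ decreases to $0$ and
$$g(0)\le\frac{\min\{a,1\}}{16d}.$$
The last condition gives Nature time to span $\mathbb R^d$. It implies
$$g(t)\le g(0)(t+1)\le a+\tfrac18\lfloor t/2d\rfloor.\tag{4}$$
Let $\mathcal X(g)$ be the set of sequences with $\lambda_t\ge g(t)$ for all $t$, and define
$$V_T(g)=\inf_{\text{strategies}}\ \sup_{\mathcal X(g)}R_T .$$
The profile $g(t)=b(t+1)^{1-\alpha}$ expresses the condition $C_t\succeq b(t+1)^{-\alpha}I$.

### 2.2 Follow-the-Leader with Half Weights

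Define *checkpoints* by $s_0=0$ and
$$s_{j+1}=\min\{t>s_j:\ Q_t\ge4Q_{s_j}\ \text{ or }\ Q_t\le Q_{s_j}/4\}.$$
*Epoch* $j$ consists of the trials $s_j<t\le s_{j+1}$. If there is no next checkpoint, the epoch lasts forever.

The strategy HALF plays $(0,aI)$ in trial $0$. In trial $t$ of epoch $j$, it plays the leader of
$$L_{t-1}-\tfrac12L_{s_j}.$$
So trials up to the last checkpoint have weight $1/2$, and later trials have weight $1$. The discount is never compounded. HALF takes $O(d^2)$ arithmetic operations per trial. It does not need to know the horizon, the profile, or the bound on the instances.

### 2.3 Regret of Following a Weighted Leader

We first compute the penalty for being one step behind a leader.

**Lemma 1.** *Let $G$ have weight $n$, mean $m$ and scatter $S$. Let $\ell$ be the loss of a new instance $x$, and put $z=\frac n{n+1}(x-m)^\top S^{-1}(x-m)$. Then*
$$\ell(m,S/n)-\big((G+\ell)^*-G^*\big)=\frac{n+1}2\big(z-\ln(1+z)\big)+\delta,\qquad 0\le\delta\le\frac d{4n}.$$

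*Proof.* The new scatter is $S+\frac n{n+1}(x-m)(x-m)^\top$, with determinant $(1+z)|S|$. Also $\ell(m,S/n)=\frac{n+1}2z+\frac12\ln|S/n|$. Substituting in (1) gives the identity with $\delta=\frac d2\big((n+1)\ln(1+1/n)-1\big)$. The bounds on $\delta$ follow from $\frac y{1+y}\le\ln(1+y)\le\frac{y(2+y)}{2(1+y)}$ at $y=1/n$. □

In particular, FTL has $R_0=0$ and
$$\frac{t+1}2\big(z_t-\ln(1+z_t)\big)\le R_t-R_{t-1}\le\frac{t+1}4z_t^2+\frac d{4t}.\tag{5}$$

**Lemma 2.** *On every sequence $\sum_tz_t^2<\infty$, and for $0\le s<t$,*
$$\sum_{i=s+1}^t(i+1)z_i^2\le4\Big(1+\frac4{\lambda_s}\Big)\Big(Q_s+\sum_{i=s+1}^t\frac{Q_{i-1}}i\Big).$$

*Proof.* By Cauchy–Schwarz and the Sherman–Morrison formula,
$$z_i^2\le\|u_i\|^2\,u_i^\top S_{i-1}^{-2}u_i\le4(1+z_i)\big(\operatorname{Tr}S_{i-1}^{-1}-\operatorname{Tr}S_i^{-1}\big).$$
For $i>s$ we have $z_i\le4/\lambda_s$, so the first claim follows by telescoping. For the second, note that $i+1$ times the difference of traces equals $Q_{i-1}-Q_i+Q_{i-1}/i$. □

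The next lemma shows that HALF pays a constant multiple of the upper bound in (5), and in exchange collects a *rebate* when the leader moves.

**Lemma 3.** *If $s=s_j<t\le s_{j+1}$, then HALF satisfies*
$$R_t-R_s\le\sum_{i=s+1}^t\Big(2(i+1)z_i^2+\frac di\Big)-\rho(s,t),\qquad\text{where }\ \rho(s,t)=\frac{s+1}2\,\mathrm{KL}(\bar\theta_s\|\bar\theta_t).$$

*Proof.* Put $G_i=L_i-\frac12L_s$ and $\pi_i=\ell_i(\theta_i)-(G_i^*-G_{i-1}^*)$. We have $G_s^*=\frac12L_s^*$, and (1) gives
$$G_t^*\le G_t(\bar\theta_t)=L_t^*-\tfrac12L_s^*-\rho(s,t).$$
Hence $R_t-R_s\le\sum_{i=s+1}^t\pi_i-\rho(s,t)$.

It remains to bound $\pi_i$. Write $\hat x=(1,x)\in\mathbb R^{d+1}$, and associate with a weighted loss the matrix $M=\sum_kw_k\,\mathbb E\,\hat x_k\hat x_k^\top$. Block inversion gives
$$\hat x^\top M^{-1}\hat x=\frac1n+(x-m)^\top S^{-1}(x-m).$$
Let $q$ and $q'$ be the last quadratic form at $x=x_i$, for $L_{i-1}$ and $G_{i-1}$ respectively. Their total weights are $i$ and some $n'\in[i/2,i]$, and their matrices satisfy $M'\succeq M/2$. Thus $1/n'+q'\le2/i+2q$, so $q'\le1/i+2q$. Therefore
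$$z':=\frac{n'}{n'+1}\,q'\le\frac1{i+1}+2z_i.$$
Lemma 1 now gives $\pi_i\le\frac{i+1}4z'^2+\frac d{2i}\le2(i+1)z_i^2+d/i$. □

Summing over epochs, we obtain for HALF
$$R_T\le2\sum_{i=1}^T(i+1)z_i^2+d(1+\ln T)-\sum_{j:\,s_{j+1}\le T}\rho(s_j,s_{j+1}).\tag{6}$$

**Lemma 4.** *For consecutive checkpoints $s<t$, we have $\rho(s,t)\ge(s+1)/8$. If $Q_t\ge4Q_s$, then also $\rho(s,t)\ge\lambda_sQ_t/16$.*

*Proof.* Let $\beta_1,\ldots,\beta_d$ be the eigenvalues of $B=C_s^{1/2}C_t^{-1}C_s^{1/2}$, and let $\phi(\beta)=\beta-1-\ln\beta$. Dropping the contribution of the means to the relative entropy gives
$$\rho(s,t)\ge\frac{s+1}4\sum_k\phi(\beta_k).$$
Since $Q_t=\operatorname{Tr}(C_s^{-1}B)$, some $\beta_k$ lies outside $(1/4,4)$, where $\phi\ge1/2$. This proves the first claim.

For the second, use $\max\{\beta-2,0\}\le2\phi(\beta)$ to get
$$\frac{Q_t}2\le Q_t-2Q_s=\operatorname{Tr}\big(C_s^{-1}(B-2I)\big)\le\frac{s+1}{\lambda_s}\sum_k2\phi(\beta_k)\le\frac{8\rho(s,t)}{\lambda_s}.\qquad\square$$

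### 2.4 Lower Bounds

The idea is easiest to see when $d=1$. Nature plays $\pm1$ with a small unknown probability of order $p$, and plays $0$ otherwise. Learning this probability under Gaussian loss costs about $p^{-1}\ln(pT)$. To respect the profile, Nature must also insert about $k$ extra nonzero instances, which cost the comparator about $k/p$. Taking $k\approx g(s)$ and $p\approx g(s)/s$ leaves regret of order $s$ once $\ln(T/s)$ is a large multiple of $g(s)$.

We now define the source. Fix a prefix $x_1,\ldots,x_n$, possibly empty, and a number
$$0<p\le\min\Big\{\frac1{32d^2},\ \frac a{2(n+1)}\Big\}.\tag{7}$$
Draw $P_1,\ldots,P_d$ independently from the density $\frac2p\sin^2(\pi(y-p)/p)$ on $[p,2p]$. Given these, let $\xi_1,\xi_2,\ldots$ be i.i.d., equal to each of $\pm e_i$ with probability $P_i/2$, and equal to $0$ otherwise. Each trial after the prefix has one of two types.

- In a *sparse* trial, $x_t$ is the next unused $\xi$.
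- In a *dense* trial, $x_t=y_t+\eta_t/(4d)$, where $\|y_t\|\le1/2$ and $\eta_t$ is a fresh uniform vector in $\{\pm1\}^d$.

The type of trial $t$ and the vector $y_t$ may be any functions of the earlier instances. The noise $\eta_t$ stops the learner from profiting from a predictable instance.

**Lemma 5.** *Let $T>n$, and let $N$ be the number of dense trials up to time $T$. Every strategy satisfies*
$$\mathbb ER_T\ge R_n+\frac1{2p}\Big[\frac d{16}\ln\Big(1+\frac{p(T-n)}{20}\Big)-ad-n-\mathbb EN\Big].$$

*Proof.* We use the comparator $\theta=(0,\operatorname{diag}(P_1,\ldots,P_d))$. Since $L_T^*\le L_T(\theta)$,
$$R_T\ge R_n-\big(L_n(\theta)-L_n^*\big)+\sum_{t=n+1}^T\big(\ell_t(\theta_t)-\ell_t(\theta)\big).$$
We have $2L_n(\theta)\le(ad+n)/p+(n+1)d\ln(2p)$, while (1) gives $2L_n^*\ge(n+1)d\ln\frac a{n+1}$. By (7), $L_n(\theta)-L_n^*\le(ad+n)/(2p)$.

Fix $t>n$ and let $\hat P_i=\mathbb E[P_i\mid x_1,\ldots,x_{t-1}]$. Given the past, the covariance of $x_t$ is $\operatorname{diag}(\hat P_i)$ in a sparse trial, and $I/(16d^2)\succeq\operatorname{diag}(\hat P_i)$ in a dense trial. On a random vector with covariance $V$, any Gaussian has expected loss at least $\frac12(d+\ln|V|)$. Hence
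$$2\,\mathbb E\ell_t(\theta_t)\ge d+\sum_i\mathbb E\ln\hat P_i .$$
Conditioning on $P_1,\ldots,P_d$ as well as the past gives
$$2\,\mathbb E\ell_t(\theta)\le d+\sum_i\mathbb E\ln P_i+\frac{\Pr[t\text{ is dense}]}p .$$

On $[p,2p]$, Taylor's theorem yields
$$\ln P_i\le\ln\hat P_i+\frac{P_i-\hat P_i}{\hat P_i}-\frac{(P_i-\hat P_i)^2}{8p^2},$$
and the middle term has mean zero. Put $\nu=t-n-1$. Then $\hat P_i$ is a function of $\xi_1,\ldots,\xi_\nu$ and the sign vectors. Condition on the sign vectors and on all $P_j$ with $j\ne i$. One $\xi$ has Fisher information $1/P_i+1/(1-\sum_jP_j)\le2/p$ about $P_i$, and the prior has information $4\pi^2/p^2\le40/p^2$. By the van Trees inequality (Lemma 7 in the appendix),
$$\mathbb E\ln\frac{\hat P_i}{P_i}\ge\frac1{8p^2}\cdot\frac1{2\nu/p+40/p^2}=\frac1{16(p\nu+20)}.$$
Sum over $i$ and over $0\le\nu<T-n$, and bound the latter sum below by an integral. □

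It remains to schedule the dense trials so that they are few in expectation and every realization obeys the profile.

**Theorem 1.** *Let $g$ be a profile, and let the positive integers $s,T$ satisfy*
$$a+20+16\ln d\le g(s)\le\frac{\min\{a,1\}}{256d^2}\,s\qquad\text{and}\qquad\ln\frac Ts\ge1056\,g(s).$$
*For every strategy, there is a sequence in $\mathcal X(g)$ with $R_T\ge2ds$.*

*Proof.* Put $k=g(s)$, $p=8k/s$ and $\sigma=2dk/s=dp/4$. Then (7) holds for the empty prefix, and $\sigma\le1/128$.

Divide the trials $1,2,\ldots$ into blocks of length $2d$, and each block into $d$ consecutive pairs. A block is either entirely sparse or entirely dense. In a dense block, $y_t$ runs through $e_1/2,-e_1/2,\ldots,e_d/2,-e_d/2$.

Call a pair $(\xi_{2l-1},\xi_{2l})$ a *hit* for $i$ if one member is $\pm e_i$ and the other is $0$. Let $H_{J,i}$ count the hits for $i$ among the first $dJ$ such pairs, and let $H_J=\min_iH_{J,i}$. If the first $n$ blocks comprise $F$ dense and $J$ sparse blocks, set
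$$W_n=F/8+H_J/2.$$
Nature makes block $n+1$ dense exactly when $W_n<k+\sigma(n+2)$.

*Every realization lies in $\mathcal X(g)$.* For any vectors $x,x',m$,
$$(x-m)(x-m)^\top+(x'-m)(x'-m)^\top\succeq\tfrac12(x-x')(x-x')^\top.$$
So a hit for $i$ contributes at least $\frac12e_ie_i^\top$ to the scatter. The $d$ differences in a dense block are the columns of a matrix $I+B$, where the entries of $B$ have magnitude at most $1/(2d)$. Since $\|B\|\le1/2$, the block contributes at least $\frac12(I+B)(I+B)^\top\succeq I/8$. Therefore $\lambda_t\ge a+W_n$ for $n=\lfloor t/2d\rfloor$.

The sequence $W_n$ is nondecreasing, and a dense block raises it by $1/8\ge\sigma$. By induction, Nature's rule gives
$$W_n\ge\min\{n/8,\ k+\sigma(n+1)\}.$$
On the other hand, $g(t)\le a+n/8$ by (4). The two monotonicity properties of $g$ also give $g(t)\le k+k(t+1)/s\le k+\sigma(n+1)$. Hence $\lambda_t\ge g(t)$.

*Few blocks are dense.* Given $P_1,\ldots,P_d$, the pairs are independent, and each is a hit for $i$ with probability $2P_i(1-\sum_jP_j)\ge p$. Since $e^{p/2}(1-p(1-1/e))\le1$, the process $\exp(pdJ/2-H_{J,i})$ is a supermartingale in $J$. Let $Z=\sup_{J\ge0}(pdJ/2-H_J)$. The maximal inequality and a union bound give $\Pr[Z>y]\le de^{-y}$, so $\mathbb EZ\le1+\ln d$.

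Just before any dense block, Nature's rule implies
$$(1/8-\sigma)F<k+2\sigma+\sigma J-H_J/2\le k+2\sigma+Z/2.$$
So there are at most $16k+2+8Z$ dense blocks in all, and $\mathbb EN\le d(32k+20+16\ln d)$.

*The regret is large.* Since $pT/20\ge T/s$ and $R_0\ge0$, Lemma 5 gives
$$\mathbb ER_T\ge\frac{ds}{16k}\Big[\frac1{16}\ln\frac Ts-33k\Big]\ge2ds.$$
Some realization is at least as large as the expectation. □

### 2.5 Upper Bounds

The regret of HALF is controlled by the time it takes for the scatter to reach logarithmic size. After that time, the penalties can become large only if $Q_t$ rises substantially, and a single rebate from such a rise pays for all of them. Put $A=2+8/a+32/a^2$.

**Theorem 2.** *Consider any sequence and any integers $1\le\tau\le T$. If $\tau=T$ or $\lambda_\tau\ge1024(1+\ln(T/\tau))$, then HALF satisfies*
$$R_T\le Ad(\tau+1)+d(1+\ln T).$$

*Proof.* We use (6). By Lemma 2 and $Q_{i-1}\le di/a$, the trials $i\le\tau$ contribute at most $(A-2)d(\tau+1)$ to its first term. This settles the case $\tau=T$.

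Otherwise, let $\Lambda=1+\ln(T/\tau)$ and $Q^*=\max_{\tau\le t\le T}Q_t$. By Lemma 2, the remaining trials contribute at most $16Q^*\Lambda$.

Let $s^\circ$ be the last checkpoint at or before $\tau$, so that $Q_{s^\circ}\le4Q_\tau$. Among the checkpoints in $[s^\circ,T]$, choose $s'$ with $Q_{s'}$ largest. Then $Q^*\le4Q_{s'}$.

Suppose $s'$ is $s^\circ$ or its successor. Then (3) gives $Q_{s'}\le8Q_{s^\circ}$, so $Q^*\le128Q_\tau$ and
$$16Q^*\Lambda\le2048\,\frac{d(\tau+1)}{\lambda_\tau}\,\Lambda\le2d(\tau+1).$$

In the remaining case, the checkpoint $s$ preceding $s'$ is later than $\tau$. By the choice of $s'$ we have $Q_{s'}\ge Q_s$, which forces $Q_{s'}\ge4Q_s$. Lemma 4 then gives
$$\rho(s,s')\ge\lambda_\tau Q^*/64\ge16Q^*\Lambda,$$
which cancels the contribution of the trials after $\tau$. □

HALF thus keeps the guarantees of FTL. Its regret is at most linear, and it is $O(\ln T)$ when the covariance stays bounded below. Also $\limsup R_T/T\le0$ on every sequence, by (6) and $\sum z_t^2<\infty$.

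We can now combine the two bounds. For $c>0$, define
$$\tau_c(T)=\min\{s\ge1:\ g(s)\ge c\ln(T/s)\}.$$

**Theorem 3.** *For every profile $g$ and all sufficiently large $T$,*
$$2d\big(\tau_{1/1056}(T)-1\big)\le V_T(g)\le(A+2)\,d\big(\tau_{2048}(T)+1\big),$$
*and HALF attains the upper bound. In particular, let $g(t)=b(t+1)^{1-\alpha}$ with $0<\alpha<1$ and $0<b\le\min\{a,1\}/(16d)$. Then*
$$V_T(g)=\Theta\Big(d\,\big(\tfrac{\ln T}b\big)^{1/(1-\alpha)}\Big),\qquad\text{whereas}\qquad\sup_{\mathcal X(g)}R_T(\mathrm{FTL})=\Theta\Big(\frac{dT^\alpha}b\Big).$$
*The implied constants depend only on $a$ and $\alpha$. The threshold on $T$ may also depend on $b$ and $d$.*

*Proof.* We have $\tau_c(T)\le T$ and $\tau_c(T)\to\infty$. For large $T$, Theorem 1 therefore applies with $s=\tau_{1/1056}(T)-1$.

For the upper bound, put $\tau=\tau_{2048}(T)$. Eventually $g(\tau)\ge2048$, so $g(\tau)\ge1024(1+\ln(T/\tau))$ and Theorem 2 applies. Moreover, $1+\ln T\le\tau+g(\tau)\le2(\tau+1)$. For the polynomial profile, $\tau_c(T)\sim(c\ln T/b)^{1/(1-\alpha)}$, which gives the stated rate.

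The upper bound for FTL follows from (5), Lemma 2 and $Q_{i-1}\le di^\alpha/b$.

For its lower bound, let $k=\lceil g(T)\rceil$, and call $e_1,-e_1,\ldots,e_d,-e_d$ a cycle. Play $k$ cycles, then zeros through trial $T-2dk$, and then cycles forever. Each cycle adds $2I$ to the scatter. The sequence lies in $\mathcal X(g)$: use (4) during the first $k$ cycles, $g(t)\le k$ until time $T$, and $g(t)\le k+(t-T)/(16d)$ afterwards.

In each of the $dk$ trials in $(T-2dk,T]$ that present some $+e_i$, the previous mean is zero and the previous scatter is diagonal with entries in $[a+2k,a+4k]$. So $z_t=\Theta(1/k)$, and (5) gives $R_T=\Omega(dk\cdot T/k^2)=\Omega(dT^\alpha/b)$. □

## 3 On-Line Estimation Along a Single Sequence

We now drop all assumptions on the variance. Nature chooses one infinite sequence, and we ask how often it can make the regret large. In this section, implied constants may depend on $a$, $d$, $\varepsilon$ and the sequence.

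### 3.1 Persistent Regret of Following the Leader

Isolated nonzero instances can push the regret of FTL arbitrarily close to linear, but the average regret decays between them. Making them more frequent makes each less damaging. The best compromise turns out to be geometric spacing with ratio about $4.92$. Recall that $\kappa=\max_{w>0}\ln(1+w^2)/w$.

**Theorem 4.** *For every $a>0$, every $d$ and every sequence, FTL satisfies*
$$\liminf_{T\to\infty}\frac{R_T\ln^2T}T\le\frac{\kappa^2d^2}4.$$
*Equality holds for some sequence.*

The proof applies the familiar log-determinant telescoping (see Azoury and Warmuth, 2001) to arbitrary subsets of the trials.

**Lemma 6.** *Let $\zeta_t=\ln(1+z_t)$. Every set $\mathcal I$ of $n$ trials satisfies $\sum_{t\in\mathcal I}\zeta_t\le d\ln(1+4n/a)$.*

*Proof.* Replacing $S_{t-1}$ by $aI+\sum_{i\in\mathcal I,\,i<t}u_iu_i^\top$ can only increase $z_t$. After this replacement, the sum telescopes to $\ln|I+a^{-1}\sum_{i\in\mathcal I}u_iu_i^\top|$. □

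*Proof of Theorem 4.* Suppose that $\gamma>0$ and $R_t\ge\gamma t/\ln^2t$ for all large $t$. Fix $\varepsilon>0$ and put
$$w_t=\frac{(1+\varepsilon)\,\zeta_t\ln t}{2\sqrt\gamma}.$$
By Lemma 2, $z_t\to0$, so $z_t=(1+o(1))\zeta_t$. Hence (5) gives $R_t/R_{t-1}\le1+w_t^2+t^{-3/2}$ for all $t$ beyond some $T_0$. Consequently,
$$\sum_{t=T_0+1}^T\frac{\ln R_t-\ln R_{t-1}}{\ln t}\le\sum_{t=T_0+1}^T\frac{\ln(1+w_t^2)}{\ln t}+O(1).\tag{8}$$
Since $\ln R_t\ge(1-o(1))\ln t$, summation by parts bounds the left side below by
$$\sum_{t=T_0+1}^{T-1}\Big(\frac1{\ln t}-\frac1{\ln(t+1)}\Big)\ln R_t-O(1)\ \ge\ (1-o(1))\ln\ln T.$$

On the right side of (8), let $\mathcal I$ consist of the $n=\lceil(\ln T)^{1+\varepsilon}\rceil$ trials with the largest $\zeta_t$. For these, use $\ln(1+w^2)\le\kappa w$. By Lemma 6, they contribute at most
$$\frac{(1+\varepsilon)^2\kappa d}{2\sqrt\gamma}\ln\ln T+O(1).$$
For the other trials, use $\ln(1+w^2)\le w^2$. By Lemma 6, the $l$th largest $\zeta_t$ is at most $d\ln(1+4l/a)/l$. So these trials contribute
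$$O\Big(\ln T\sum_{l>n}\frac{\ln^2l}{l^2}\Big)=o(1).$$
Thus $2\sqrt\gamma\le(1+\varepsilon)^2\kappa d$. Letting $\varepsilon\to0$ proves the inequality.

For equality, let $w$ attain the maximum defining $\kappa$ and put $h=\ln(1+w^2)\approx1.594$, so that $\kappa^2=h^2/(e^h-1)$. In trial $t_j=\lceil e^{hj}\rceil$, for $j\ge1$, present $e_{1+(j\bmod d)}$. In all other trials, present $0$.

Just before trial $t_j$, the mean has norm at most $j/t_j$, and by (2) the scatter is $(j/d)I+O(1)$. Hence $z_{t_j}=(1+o(1))d/j$. All increments in (5) are nonnegative, so for $t_n\le T<t_{n+1}$,
$$R_T\ge(1-o(1))\sum_{j=1}^n\frac{d^2e^{hj}}{4j^2}=(1-o(1))\frac{d^2e^{h(n+1)}}{4n^2(e^h-1)}\ge(1-o(1))\frac{\kappa^2d^2}4\cdot\frac T{\ln^2T}.\qquad\square$$

### 3.2 Lower Bounds for All Strategies

Fix $0<\varepsilon<1$. A *window* is an interval $[u,u^{2/\varepsilon}]$ with $u\ge1$. Let $N_\varepsilon(T)$ be the least number of windows that cover
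$$\{1\le t\le T:\ R_t\ge t^\varepsilon\}.$$
By Theorem 4, this set can contain every large $t\le T$ when the learner uses FTL. Then $N_\varepsilon(T)$ has the largest possible order, $\ln\ln T$. The optimal count is $\log^*T$, the number of times $\ln$ must be applied to $T$ to obtain a value at most $1$.

**Theorem 5.** *For every strategy, there is a sequence on which $N_\varepsilon(T)\ge\log^*T-O(1)$ for every $0<\varepsilon<1$.*

*Proof.* Let $T_0=0$, let $T_1$ be large, and put $T_{i+1}=\lceil\exp(T_i^2)\rceil$ for $i\ge1$. Suppose the first $n=T_i$ instances have been chosen and $R_n\ge0$. Apply Lemma 5 with no dense trials, with $T=T_{i+1}$, and with
$$p=40\,e^{16(a+n+2)}/T.$$
If $T_1$ is large enough, then (7) and $T\ge2n$ hold at every stage. The bracket in Lemma 5 is at least $d(a+n+2)-ad-n\ge2$. So some continuation has $R_T\ge1/p$. We fix it and repeat.

The resulting sequence has $R_{T_i}\ge T_i\exp(-O(\sqrt{\ln T_i}))$, which eventually exceeds $T_i^\varepsilon$. Since $\ln T_{i+1}/\ln T_i\to\infty$, all but finitely many $T_i$ need separate windows. Finally, $y_i=4T_i^2$ satisfies $y_{i+1}\le e^{y_i}$ for $i\ge1$. So at least $\log^*T-O(1)$ of the $T_i$ are at most $T$. □

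### 3.3 Upper Bounds with Half Weights

We charge each epoch to the rebate of the one before it. This fails only when the scatter grows exponentially across the two epochs. Since $\lambda_t\le a+t$, such growth cannot happen often.

**Theorem 6.** *On every sequence, HALF satisfies $N_\varepsilon(T)\le\log^*T+O(1)$ for every $0<\varepsilon<1$.*

*Proof.* The *cost* of epoch $j$ is the sum of $2(i+1)z_i^2$ over its trials. Call the epoch *costly* if $j=0$ or its cost exceeds $(s_{j-1}+1)/8$. By (6) and Lemma 4, $R_T$ is at most $d(1+\ln T)$ plus the cost accrued up to time $T$ in costly epochs.

We record three estimates. Put $K=32(1+4/a)$. By Lemma 2, the cost of epoch $j$ up to its trial $t$ is at most
$$KQ_{s_j}\Big(2+\ln\frac t{s_j+1}\Big).\tag{9}$$
By (3) and the definition of checkpoints, for $j\ge1$,
$$Q_{s_j}\le8Q_{s_{j-1}}\le\frac{8d(s_{j-1}+1)}{\lambda_{s_{j-1}}}.\tag{10}$$
If epoch $j$ ends, then $s_{j+1}/\lambda_{s_{j+1}}\le Q_{s_{j+1}-1}\le4Q_{s_j}\le4d(s_j+1)/a$, and so
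$$\frac{s_{j+1}}{s_j+1}\le\frac{4d\lambda_{s_{j+1}}}a.\tag{11}$$

Go through the costly epochs in order, and *mark* epoch $j$ unless epoch $j-1$ is already marked. We claim that at most $\log^*T+O(1)$ marked epochs start before time $T$. This is clear if there are finitely many epochs, so assume there are infinitely many.

If $\lambda_t$ is bounded, then (11) gives $s_{j+1}=O(s_{j-1}+1)$. The cost of epoch $j$ is at most $2(s_{j+1}+1)\sum_{i>s_j}z_i^2$, which is $o(s_{j-1})$ by Lemma 2. So only finitely many epochs are costly.

Now suppose $\lambda_t\to\infty$. By (9)–(11), every costly epoch $j\ge1$ satisfies
$$\lambda_{s_{j-1}}\le64Kd\Big(2+\ln\frac{4d\lambda_{s_{j+1}}}a\Big).$$
Put $y_j=\lambda_{s_{j-1}}/(128Kd)$. Consecutive marked indices $j<j'$ have $j'-1\ge j+1$, so $y_j\le\ln y_{j'}$ once $j$ is large. Since $y_j=O(s_j)$ by (3), the claim follows.

Fix a large $t$, and let $u$ be the largest $s_j<t$ for which epoch $j$ is marked. Every costly epoch is marked or follows a marked epoch. By (3) and (10), every costly epoch starting before $t$ thus has $Q_{s_j}\le8d(u+1)/a$. By the claim there are $O(\ln t)$ such epochs, so (9) gives
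$$R_t\le O\big((u+1)\ln^2t\big).$$
If $R_t\ge t^\varepsilon$ and $t$ is large, then $u\ge t^{\varepsilon/2}$, that is, $t\in[u,u^{2/\varepsilon}]$. One window per marked epoch, together with finitely many more, therefore suffices. □

## 4 Conclusion and Open Questions

A vanishing variance is an obstacle for every learner that predicts with a single Gaussian, since any polynomial rate of decay rules out logarithmic minimax regret. However, the obstacle is far smaller than the behavior of FTL suggests. Giving half weight to old data reduces the regret from a power of $T$ to the optimal power of $\ln T$. On arbitrary bounded sequences, it confines polynomial regret to the optimal number of windows, up to an additive constant.

We have not determined the leading constant in Theorem 3. This matters most for profiles with $g(t)=\Theta(\ln t)$, where our two bounds are powers of $T$ with different exponents. It would also be interesting to know whether the same rebates are available for structured families, such as Gaussian graphical models.

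## Appendix

We use the following special case of the van Trees inequality (Gill and Levit, 1995).

**Lemma 7.** *Let $P$ have a continuously differentiable density $q$ on a compact interval, vanishing at both endpoints, with $J=\int q'^2/q<\infty$. Given $P$, let $\xi_1,\ldots,\xi_\nu$ be i.i.d. on a finite set. Suppose their probabilities are positive and continuously differentiable in $P$, and the Fisher information of one observation is at most $I$. Then every estimator $\hat P(\xi_1,\ldots,\xi_\nu)$ satisfies*
$$\mathbb E(\hat P-P)^2\ge\frac1{\nu I+J}.$$
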